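# A Two-Point Approach to Linear Algorithms in System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Saligrama's *A Convex Analytic Approach to System Identification* asserts that linear algorithms have optimal sample complexity for convex balanced sets of systems, Gaussian noise and the $\ell_\infty$ norm. That statement is false, even for one bounded parameter, so it cannot be proved at full strength. This paper gives a counterexample and a short proof of a corrected theorem under the same hypotheses. Linear algorithms attain the minimum radius of uncertainty exactly. Their sample complexity is optimal up to a factor $2p$ in the failure probability, where $p$ is the number of estimated quantities. The factor is sharp for $p=1$, and polynomial growth in $p$ is unavoidable. The original statement is proved without any loss when the systems form a subspace. For bounded parameters it holds only in a degenerate case.

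**Keywords:** convex analysis, linear algorithms, optimal recovery, radius of uncertainty, sample complexity

## I. INTRODUCTION

Identification problems often combine a deterministic set of candidate systems with random measurement noise. Saligrama [10] judges an algorithm by the probability that its worst error over this set exceeds a given tolerance. Theorem 1 of [10] claims that linear algorithms need the fewest samples under this criterion. Its proof replaces the noise realizations on which a given algorithm succeeds by a convex set of no smaller probability [10, Proposition 1]. It then applies Smolyak's separation argument [12]. We show that this proposition and the theorem both fail.

The closest correct results concern other criteria. When the worst case is taken outside the probability, Zeytinoglu and Mintz [13] find optimal rules for a bounded normal mean. Donoho [2] proves near-optimality of affine rules for a linear functional, using a modulus of continuity and hardest one-dimensional subproblems. Foucart and Paouris [3] place the worst case inside an expectation and prove near-optimality for one functional under log-concave noise. Juditsky and Nemirovski [6, Section 3] treat several functionals on a compact set by duality and a union bound.

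Our proof of the corrected theorem combines classical ideas: Donoho's modulus, Le Cam's two-point bound [7], the supporting hyperplane of optimal recovery (see [3, Proposition 6]), and a coordinatewise union bound as in [6]. The simplification is that no convex noise set has to be extracted from the competing algorithm. Both algorithms are compared with a single number, by one integral and one supergradient. We need no closedness or compactness assumption, no minimax theorem and no result from [10]. We have not found the counterexamples or the results of Section IV stated for this criterion elsewhere.

Section II gives the definitions and the counterexample. Section III proves the corrected theorem and discusses its sharpness. Section IV decides the original claim for subspaces and for bounded parameters.

*a) Notation:* An unmarked norm is the $\ell_\infty$ norm, and $\|\cdot\|_2$ is the Euclidean norm. For a standard normal variable $Z$ and $r\ge 0$, put $\tau(r)=\mathrm{Prob}\{|Z|>r\}$.

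## II. PROBLEM FORMULATION

The setting is that of [10, Sections II and III]. Let $\mathcal S$ be a nonempty convex subset of a real linear space that is balanced, i.e., $\mathcal S=-\mathcal S$. The data are

$$y(k)=\lambda_k(h)+w(k),\qquad h\in\mathcal S,\quad k=1,2,\dots$$

where the $\lambda_k$ are fixed linear functionals and the $w(k)$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. We write the first $n$ equations as $y=\Lambda_nh+w$. The quantity to be estimated is a linear map $\Phi h=(\phi_1(h),\dots,\phi_p(h))$.

An algorithm $A$ is a sequence of maps $A_n:\mathbb R^n\to\mathbb R^p$. It is linear if every $A_n$ is a matrix. Its worst-case error and failure probability are

$$e_n(A,w)=\sup_{h\in\mathcal S}\|\Phi h-A_n(\Lambda_nh+w)\|,\qquad \alpha_n(A,\gamma)=\mathrm{Prob}\{e_n(A,w)\ge\gamma\}.$$

As in [10], errors are taken to be measurable in $w$. Every algorithm constructed below is continuous, so its error is lower semicontinuous and hence measurable.

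*Definition 1:* The radius of uncertainty of $A$ is $R(A)=\inf\{\gamma:\alpha_n(A,\gamma)\to0\}$. The minimum radius is $R_0=\inf_AR(A)$.

*Definition 2:* When $R_0<\infty$, the sample complexity of $A$ is

$$L(\epsilon,\xi,A)=\min\{n\ge1:\alpha_n(A,R_0+\epsilon)\le\xi\},$$

with $\min\emptyset=\infty$. An algorithm is *optimal* if it minimizes $L(\epsilon,\xi,\cdot)$ for all $\epsilon,\xi>0$.

Theorem 1 of [10] asserts that linear algorithms are optimal in this sense. The following example refutes it, even if the linear algorithm may depend on $\epsilon$ and $\xi$.

*b) Example:* Take a one-tap system with constant input:

$$y(k)=h+w(k),\qquad \mathcal S=[-1,1],\qquad \Phi h=h.$$

The sample mean $\bar y=h+\bar w$ shows that $R_0=0$. Fix $\epsilon=\gamma\in(0,1)$.

A linear estimate $q^Ty$ with $s=\sum_kq_k$ has worst-case error $|1-s|+|q^Tw|$. If this is below $\gamma$, then

$$|q^Tw|<\gamma-|1-s|\le\gamma s\le\gamma\sqrt n\,\|q\|_2 .$$

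Hence every linear algorithm $Q$ satisfies

$$\alpha_n(Q,\gamma)\ge\tau(\gamma\sqrt n/\sigma)=\mathrm{Prob}\{|\bar w|\ge\gamma\}.\tag{1}$$

Now choose $T>2(1+\gamma)$ and a continuous $T$-periodic function $\psi$ with $\psi(x)=x$ for $|x|\le1+\gamma$. Put $A_n(y)=\psi(\bar y)$. If $|\bar w-jT|<\gamma$ for an integer $j$, then $\psi(h+\bar w)-h=\bar w-jT$ for every $h\in\mathcal S$. Therefore

$$\alpha_n(A,\gamma)\le\xi_n:=\mathrm{Prob}\{\mathrm{dist}(\bar w,T\mathbb Z)\ge\gamma\}<\mathrm{Prob}\{|\bar w|\ge\gamma\}.$$

The bound in Equation 1 decreases with $n$. So, for every $n$ and every linear $Q$,

$$L(\gamma,\xi_n,A)\le n<L(\gamma,\xi_n,Q).$$

Since $0<\xi_n\to0$, optimality fails at arbitrarily high confidence levels.

The gap can also be arbitrarily large. As $\sigma\to\infty$, the law of $w(1)$ modulo $T$ tends to the uniform law, because its Fourier coefficients are $e^{-2\pi^2j^2\sigma^2/T^2}$. Thus

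$$\xi_1\longrightarrow1-2\gamma/T.\tag{2}$$

Take $\gamma=1/2$, $T=4$, $\xi=4/5$ and $\sigma$ large. Then $A$ needs one sample. By Equation 1 and the bound $1-\tau(t)\le4t/5$, every linear algorithm needs at least $\sigma^2/4$ samples. ■

Our general lower bounds rest on one observation. Let $h\in\mathcal S$ and $v=\Lambda_nh$. Any data vector $y$ is produced both by $h$ with noise $y-v$ and by $-h$ with noise $y+v$. Consequently,

$$e_n(A,y-v)+e_n(A,y+v)\ge\|\Phi h-A_n(y)\|+\|\Phi h+A_n(y)\|\ge2\|\Phi h\|.\tag{3}$$

*Remark:* This locates the error in [10]. Consider the example with $n=1$, $\gamma=1/2$ and $T=4$. By Equation 3 with $y=0$, a convex balanced noise set on which the error is at most $1/2$ lies in $[-1/2,1/2]$. Its probability tends to zero as $\sigma\to\infty$, while $A$ succeeds with probability above $1/5$. This contradicts Proposition 1 of [10].

## III. LINEAR ALGORITHMS FOR CONVEX PROBLEMS

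We now prove the corrected theorem for an arbitrary convex balanced $\mathcal S$. For $r>0$ define the modulus

$$\omega_n(r)=\sup\{\|\Phi h\|:h\in\mathcal S,\ \|\Lambda_nh\|_2\le\sigma r\}\in[0,\infty].$$

**Theorem 1:** For every $n\ge1$ and $r>0$:

(a) Every algorithm $A$ has $\alpha_n(A,\gamma)\ge\tau(r)/2$ for all real $\gamma\le\omega_n(r)$.

(b) Some matrix $Q_{n,r}$ has $\alpha_n(Q_{n,r},\gamma)\le p\,\tau(r)$ for all $\gamma>\omega_n(r)$.

Consequently, if $R_0<\infty$, then for each $\xi\in(0,1)$ there is a linear algorithm $Q$ such that

$$L(\epsilon,\xi,Q)\le L(\epsilon,\xi',A)\qquad\text{for all }A,\ \ \epsilon>0,\ \ 0<\xi'<\frac{\xi}{2p}.\tag{4}$$

*Remark:* The proof uses one fact from convex analysis [9, Theorem 23.4]. Let $f$ be finite and concave on a convex set $D\subset\mathbb R^n$ that has $0$ in its interior. Then there is a vector $q$, called a supergradient, with $f(x)\le f(0)+q^Tx$ on $D$.

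*Proof:* Write $\Lambda=\Lambda_n$ and $\omega=\omega_n(r)$.

(a) Suppose $\gamma<\omega$. Choose $h\in\mathcal S$ with $\|\Phi h\|\ge\gamma$ such that $v=\Lambda h$ has $\|v\|_2\le\sigma r$. Let $F=\{w:e_n(A,w)\ge\gamma\}$, and let $g$ be the density of $w$. By Equation 3, for every $y$ at least one of $y-v$ and $y+v$ lies in $F$. Hence

$$
\begin{aligned}
2\alpha_n(A,\gamma)&=\int\big[(1_Fg)(y-v)+(1_Fg)(y+v)\big]\,dy\\
&\ge\int\min\{g(y-v),g(y+v)\}\,dy=\tau(\|v\|_2/\sigma)\ge\tau(r).
\end{aligned}\tag{5}
$$

The last integral is evaluated by splitting it along $v^Ty=0$; it equals $1$ if $v=0$. Letting $\gamma\uparrow\omega$ gives the case $\gamma=\omega$.

(b) We may assume $\omega<\infty$. Fix a coordinate $j$. On the convex set $D=\{\Lambda h+z:h\in\mathcal S,\ \|z\|_2\le\sigma r\}$, which has $0$ in its interior, define

$$f(x)=\sup\{\phi_j(h):h\in\mathcal S,\ \|\Lambda h-x\|_2\le\sigma r\}.$$

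This function is concave because $\mathcal S$ is convex, and $f(0)\le\omega$. It is also finite. Indeed, if $h$ is feasible for $x$, then $th$ is feasible for $0$ with $t=\sigma r/(\sigma r+\|x\|_2)$, so $f(x)\le\omega/t$. A supergradient $q_j$ therefore satisfies

$$\phi_j(h)\le f(\Lambda h+z)\le\omega+q_j^T(\Lambda h+z),\qquad h\in\mathcal S,\quad\|z\|_2\le\sigma r.$$

Minimizing over $z$ and applying the result to $\pm h$ gives

$$|\phi_j(h)-q_j^T\Lambda h|\le\omega-\sigma r\|q_j\|_2,\qquad h\in\mathcal S.$$

Thus $q_j^Ty$ estimates $\phi_j(h)$ within $\omega$ for all $h$ at once, unless $|q_j^Tw|>\sigma r\|q_j\|_2$. That event has probability at most $\tau(r)$. Take $Q_{n,r}$ with rows $q_1^T,\dots,q_p^T$ and add the $p$ probabilities.

For Equation 4, choose $r$ with $p\tau(r)=\xi$ and set $Q_n=Q_{n,r}$. If $\alpha_n(A,\gamma)\le\xi'<\tau(r)/2$, then (a) gives $\gamma>\omega_n(r)$, and (b) gives $\alpha_n(Q,\gamma)\le\xi$. ■

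### A. Extensions

The factor $2p$ has no effect on the radius of uncertainty.

**Corollary 1:** The minimum radius is $R_0=\sup_{r>0}\inf_n\omega_n(r)$, and a linear algorithm attains it.

*Proof:* Call the right side $\rho$. If $\gamma<\rho$, some $r$ satisfies $\gamma<\omega_n(r)$ for all $n$. By (a), no algorithm has $\alpha_n(A,\gamma)\to0$. So $R_0\ge\rho$, which settles the case $\rho=\infty$.

Suppose $\rho<\infty$. Since $\omega_n(r)$ is nonincreasing in $n$, there are integers $n_1<n_2<\cdots$ with $\omega_n(k)\le\rho+1/k$ for $n\ge n_k$. Use $Q_{n,k}$ for $n_k\le n<n_{k+1}$, and the zero matrix for $n<n_1$. For each $\gamma>\rho$, part (b) eventually bounds the failure probability by $p\tau(k)$, which tends to zero. ■

In particular, if some algorithm is uniformly consistent, meaning $R(A)=0$, then so is a linear one. This is the implication for which [10] invokes its main theorem in the necessity parts of its Theorems 2, 4 and 5.

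At high confidence the factor can be nearly halved.

**Corollary 2:** If some algorithm has $\alpha_n(A,\gamma)=\alpha$, then

$$\inf_{Q\ \mathrm{linear}}\alpha_n(Q,\gamma)\le p\min\{2\alpha,\ \alpha+4\alpha^2\}.$$

The proof is in the appendix. For one functional, linear algorithms thus achieve the optimal failure probability to first order as that probability tends to zero.

Over all confidence levels, however, the factor $2$ is sharp for $p=1$. In the example take $n=1$, $\gamma$ near $1$, $T=4$ and $\sigma$ large. By Equations 1 and 2, every linear algorithm fails with probability near $1$, while $\xi_1$ is near $1/2$.

Nor can the dependence on $p$ be removed.

**Proposition 1:** For each $\sigma\ge16$ there are $c>0$ and $\gamma\in(0,1)$ with the following property. For every $m\ge1$ there is a problem with $p=2^m$ and $R_0=0$ in which some algorithm has $\alpha_m(A,\gamma)\le p^{-c}$, while every linear algorithm has $\alpha_n(Q,\gamma)\ge1-\sigma^{-1/2}$ for all $n\le m$.

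The proof is in the appendix. Any replacement for $2p$ in Equation 4 must therefore grow at least like a power of $p$.

*Remark:* The construction is inspired by Talagrand [11] and Johnston [5]. They exhibit sets of large Gaussian measure whose twofold sums or short convex combinations contain no large convex set. We borrow their idea of exploiting the empirical distribution of the coordinates, but use none of their results.

## IV. EXACT OPTIMALITY REVISITED

This section decides the original claim for two classes of problems.

### A. Unconstrained Parameters

We use the log-concavity of Gaussian measure, a case of the Prékopa–Leindler inequality [8]. For a centered Gaussian measure $\mu$ on a Euclidean space and compact sets $C,D$,

$$\mu\big(\tfrac12(C+D)\big)\ge\sqrt{\mu(C)\mu(D)}.\tag{6}$$

It plays the role that Anderson's inequality [1] has in the classical minimax theory of least squares.

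**Theorem 2:** If $\mathcal S$ is a linear subspace, one linear algorithm, least squares, minimizes $\alpha_n(\cdot,\gamma)$ for all $n$ and $\gamma$. In particular it is optimal in the sense of Definition 2. This holds for every norm on $\mathbb R^p$.

*Proof:* Fix $n$ and $\gamma$. If some $h\in\mathcal S$ has $\Lambda_nh=0$ and $\Phi h\ne0$, then Equation 3, applied to multiples of $h$, shows that every algorithm has infinite error.

Otherwise $\Phi=M\Lambda_n$ on $\mathcal S$ for a linear map $M$ on $V=\Lambda_n\mathcal S$. Let $P$ be the orthogonal projection onto $V$, and let $\mu$ be the law of $Pw$. The least squares estimate $MPy$ has error $\|MPw\|$. It succeeds with probability $\mu(K)$, where $K=\{x\in V:\|Mx\|<\gamma\}$.

Let $A$ be any algorithm, and let $G$ be a compact subset of $\{w:e_n(A,w)<\gamma\}$. For $z\in V^\perp$ put $G_z=\{x\in V:x+z\in G\}$. If $x,x'\in G_z$, then $(x-x')/2=\Lambda_nh$ for some $h\in\mathcal S$. Equation 3 with $y=z+(x+x')/2$ gives $\|\Phi h\|<\gamma$. Hence

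$$\tfrac12(G_z-G_z)\subset K.$$

By Equation 6 and the symmetry of $\mu$, we get $\mu(G_z)\le\mu(K)$. Since $Pw$ and $w-Pw$ are independent, integration over $z$ yields $\mathrm{Prob}\{w\in G\}\le\mu(K)$. Taking the supremum over $G$ gives $1-\alpha_n(A,\gamma)\le\mu(K)$. ■

### B. Bounded Parameters

For bounded parameters, the original claim holds only when ignoring the data already attains the minimum radius.

**Theorem 3:** Suppose $B=\sup_{h\in\mathcal S}\|\Phi h\|<\infty$. An optimal linear algorithm exists if and only if $R_0=B$.

*Proof:* The zero algorithm has error $B$. Hence $R_0\le B$, and the zero algorithm is optimal when $R_0=B$.

Suppose instead that $\gamma=R_0+\epsilon<B$ for some $\epsilon>0$, and that $Q$ is linear and optimal. Some algorithm has failure probability tending to zero at tolerance $\gamma$, so there is a first $n$ with $\alpha_n(Q,\gamma)<1$. The set $K=\{w:e_n(Q,w)<\gamma\}$ is then nonempty. It is open because $e_n(Q,w+u)\le e_n(Q,w)+\|Q_nu\|$. Also $Q_n\neq0$, since $\gamma<B$.

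Put $b=B+\gamma$. Then $\|Q_n(\Lambda_nh+w)\|<b$ for all $h\in\mathcal S$ and $w\in K$. Choose $z$ with $\|Q_nz\|=3b$, and a continuous function $\chi$ equal to $0$ on $[0,b]$ and to $1$ on $[2b,\infty)$. Define

$$A_n(y)=Q_ny-\chi(\|Q_ny\|)\,Q_nz,$$

and let $A_k=Q_k$ for $k\ne n$. For $h\in\mathcal S$ and $w\in K$,

$$A_n(\Lambda_nh+w)=A_n(\Lambda_nh+w+z)=Q_n(\Lambda_nh+w).$$

So $A_n$ succeeds on both $K$ and $K+z$. These sets are disjoint, since $\|Q_nw\|$ is below $b$ on the first and above $2b$ on the second. The open set $K+z$ has positive probability, so $\alpha_n(A,\gamma)<\alpha_n(Q,\gamma)$. Any $\xi$ strictly between these numbers gives $L(\epsilon,\xi,A)\le n<L(\epsilon,\xi,Q)$, a contradiction. ■

## V. CONCLUSIONS

Exact optimality of linear algorithms, as claimed in [10], holds for subspaces and fails for every nondegenerate problem with bounded parameters. We have not classified exact optimality for the remaining convex balanced sets. For all convex balanced sets, a two-point bound and a supergradient show that linear algorithms attain the minimum radius of uncertainty and lose at most a factor $2p$ in failure probability. That factor must grow polynomially in $p$, but the best exponent is not determined here.

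## VI. APPENDIX

*(Proof of Corollary 2)* Put $\beta=\min\{2\alpha,\alpha+4\alpha^2\}$. We may assume $\beta<1$. We first show that $\gamma\le\omega_n(r)$ implies $\tau(r)\le\beta$. As before, it suffices to treat $\gamma<\omega_n(r)$.

Keep the notation of Equation 5 and set $d=\|v\|_2/\sigma\le r$, so that $\tau(d)\le2\alpha$. Multiply the inequality $1\le1_F(y-v)+1_F(y+v)$ by $\min\{g(y-v),g(y+v)\}$ and integrate. Since $\min\{a,b\}+\min\{a,c\}\le a+\min\{b,c\}$, we obtain

$$\tau(d)\le\int_F\big[\min\{g(w),g(w+2v)\}+\min\{g(w),g(w-2v)\}\big]\,dw\le\alpha+\tau(2d).$$

The Gaussian tail $\tau$ is log-concave and $\tau(0)=1$, so $\tau(2d)\le\tau(d)^2\le4\alpha^2$. Thus $\tau(r)\le\tau(d)\le\beta$.

It follows that every $r>0$ with $\tau(r)>\beta$ has $\gamma>\omega_n(r)$. Apply Theorem 1(b) and let $\tau(r)\downarrow\beta$. ■

*(Proof of Proposition 1)* Index the coordinates of $\mathbb R^p$ by $s\in\{-1,1\}^m$. Let $\mathcal S$ be the unit $\ell_1$ ball, let $\Phi$ be the identity, and let

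$$\Lambda_mh=\sum_sh_s\,s.$$

The later measurements cycle through the coordinates of $h$, so averaging them gives $R_0=0$.

*A nonlinear algorithm.* Estimate $h_s$ by

$$a_s(y)=\frac1{\pi m}\sum_{k=1}^ms_k\sin\frac{\pi y(k)}2,\qquad\text{and put}\qquad C(w)=\frac1m\sum_{k=1}^m\cos\frac{\pi w(k)}2.$$

Then

$$|a_s|\le1/\pi,\qquad a_s(s+w)=C(w)/\pi,\qquad |a_s(y)-a_s(y')|\le\tfrac12\|y-y'\|.$$

Let $y=\Lambda_mh+w$ and suppose $t=h_s\ge0$. Since $\|\Lambda_mh-s\|\le2(1-t)$, we have $a_s(y)\ge C(w)/\pi-(1-t)$. Therefore

$$-1/\pi\le h_s-a_s(y)\le1-C(w)/\pi.$$

As $C\le1$, this gives $|h_s-a_s(y)|\le1-C(w)/\pi$. The case $h_s<0$ follows on replacing $(h,w)$ by $(-h,-w)$, because $a_s$ is odd and $C$ is even. Hence $e_m(A,w)\le1-C(w)/\pi$.

The mean of $C(w)$ is $\kappa=e^{-\pi^2\sigma^2/8}$. Set $\gamma=1-\kappa/(2\pi)$. Hoeffding's inequality [4] states that an average of $m$ independent variables in $[-1,1]$ falls at least $u>0$ below its mean with probability at most $e^{-mu^2/2}$. Thus

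$$\alpha_m(A,\gamma)\le\mathrm{Prob}\{C(w)\le\kappa/2\}\le e^{-m\kappa^2/8}=p^{-c},\qquad c=\frac{\kappa^2}{8\ln2}.$$

*Linear algorithms.* Padding with zeros reduces the case $n\le m$ to $n=m$. Let $q_s^T$ be the row that estimates $h_s$. Testing the two systems with $h_s=\pm1$ shows that success requires $|1-q_s^Ts|+|q_s^Tw|<1$, and hence

$$|q_s^Tw|<q_s^Ts\qquad\text{for every }s.\tag{7}$$

This is impossible unless every $q_s^Ts$ is positive. Equation 7 is unchanged by positive scaling of $q_s$, so normalize $\|q_s\|_2=1$ and put $t_s=q_s^Ts$.

If some $t_s\le\sqrt\sigma$, then Equation 7 has probability at most $\mathrm{Prob}\{|Z|<\sigma^{-1/2}\}\le\sigma^{-1/2}$.

Otherwise, condition on the sign vector of $w$ being $s$. The coordinates remain independent, so $q_s^Tw$ has conditional variance at most $\sigma^2$. Its conditional mean is

$$\sigma\sqrt{2/\pi}\;t_s\ge t_s+\sigma t_s/2.$$

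By Chebyshev's inequality, Equation 7 has conditional probability at most $4/t_s^2\le4/\sigma\le\sigma^{-1/2}$. Averaging over $s$ completes the proof. ■
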